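\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Dimension-Free Risk Bound for Every\\ Consistent Nearest Neighbor Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}
\begin{abstract}
How much accuracy can a nearest neighbor classifier lose when its training
set is replaced by a subset that still labels every training example
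correctly? We bound the loss for all such subsets at once, whatever their
size, when the inputs have a density on $\R^d$. If the Bayes risk is at most
$\varepsilon$, the worst subset has asymptotic risk at most
$(\log(1/\varepsilon))^{-1/2+o(1)}$, uniformly in the dimension and the number
of classes. In particular, every condensing method is Bayes consistent on
noiseless data with a density. A logarithmic dependence is necessary: in high
dimension the risk can be of order $(\log(1/\varepsilon))^{-2}$. The density
assumption cannot be dropped, since the modified selective subset method fails
on a noiseless distribution in $\R^3$. The upper bound combines a short
transcript of empty balls with a Remez inequality on Voronoi cells.
\end{abstract}

\section{Introduction}
The nearest neighbor rule stores its entire training set. \citet{hart1968}
proposed to store only a \emph{consistent subset}: a set of training examples,
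called prototypes, whose nearest neighbor rule reproduces every training label.
Many procedures for finding one have followed
\citep{gates1972,ritter1975,barandela2005,angiulli2007}. They share the premise
that preserving the training labels also preserves accuracy on new inputs.
For the full training set, the asymptotic risk is at most twice the Bayes risk
in every dimension \citep{cover1967,devroye1996}. Hart left the cost of
condensing open. We study the form of his problem that is common to all these
procedures. What does consistency with the training set, by itself, guarantee
about the risk?

The known general guarantees depend on the number of prototypes
\citep[Chapter~19]{devroye1996}; see also \citet{gottlieb2018}. They become
vacuous when a large fraction of the sample is retained. The closest
consistency theorem we know is due to \citet{gottlieb2023}. It concerns a
weighted variant of condensing with noiseless, piecewise continuous labels,
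and it proceeds by showing that the chosen subset has sublinear size.%
\footnote{Rules that relabel prototypes by a majority vote can be universally
Bayes consistent \citep{hanneke2021}. They need not reproduce the training
labels, and are outside the problem considered here.}
To our knowledge, no guarantee was known for arbitrary consistent subsets
under general measurable labels, even without noise.

Our main result gives such a guarantee whenever the inputs have a density.
The asymptotic risk of the worst consistent subset tends to zero with the
Bayes risk, at a rate that does not depend on the dimension. No smoothness is
required of the density or the labels. The rate is a negative power of
$\log(1/\varepsilon)$, where $\varepsilon$ bounds the Bayes risk. We also show
that this is the correct type of dependence. Thus there is a dimension-free
analogue of the Cover--Hart inequality for condensing, but it cannot be linear,
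or even polynomial, in $\varepsilon$.

The two bounds concern the same phenomenon. A subset can repair a training
error with a remote prototype that serves that example and almost no other
input. For the upper bound, we show that there is room for few such repairs.
A short transcript of prototype-free balls restricts where remote prototypes
can lie, and convexity of Voronoi cells confines them to a small exceptional
set. Predictions made from a distance then have a short description, even when
the subset does not. For the lower bound, we arrange such repairs throughout
a periodic family of thin slabs.

The exponents of the logarithm in our two bounds are $1/2$ and $2$; we do not
determine the exact exponent. Section~\ref{sec:discussion} derives Bayes
consistency in the noiseless case, shows that a published method loses this
property when there is no density, and relates the proof to earlier techniques.

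\section{Setup and risk bound}\label{sec:setup}
Distances are Euclidean, $B(x,r)$ is the open ball of radius $r$ about $x$,
and $\vol$ is Lebesgue measure. The letter $C$ denotes an absolute constant
that may change between occurrences.

\paragraph{Classification model.}
Let $(X,Y)$ take values in $\R^d\times\mathcal Y$, with $\mathcal Y$ finite,
and let $\mu$ be the law of $X$. The risk of a classifier $g$ is
$R(g)=\PP(g(X)\ne Y)$. A Bayes classifier $g^*$ attains the least risk $R^*$.
The training set $S$ consists of $n$ independent copies $(X_a,Y_a)$ of $(X,Y)$.
Every $\mu$ in this paper is nonatomic, so we identify an example with its input.

\paragraph{Consistent subsets.}
For a nonempty finite set $T$ of examples, $g_T(x)$ is the label of the member
of $T$ nearest to $x$. Ties are broken by the lexicographic order on $\R^d$.
A subset $T\subseteq S$ is \emph{consistent} if $g_T(X_a)=Y_a$ for all
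$a\le n$. We say \emph{Bayes consistent} for the different property that the
expected risk of a method tends to $R^*$.

\paragraph{Nomination.}
An \emph{enemy} of $s\in S$ is a training example with another label. The
\emph{enemy distance} of $s$ is its distance to the nearest enemy, or $\infty$
if there is none. Its \emph{enemy ball} is the open ball about $s$ of that
radius. If each example nominates some member of $S$ in its enemy ball, possibly
itself, then the nominees form a consistent subset. This is the selectivity
condition of \citet{ritter1975}. Both of our negative results use subsets of
this kind.

\subsection{The worst-case risk of condensing}
Put
\[
 W_n=\max\{R(g_T):T\subseteq S\text{ is consistent}\},\qquad
 \Psi(\varepsilon)=\sup\ \limsup_{n\to\infty}\E W_n .
\]
The supremum ranges over all dimensions, all finite label sets, and all
distributions for which $\mu$ has a density and $R^*\le\varepsilon$.

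\begin{theorem}[Risk of consistent subsets]\label{thm:main}
There are absolute constants $c,C,\varepsilon_0>0$ such that, for
$0<\varepsilon\le\varepsilon_0$,
\[
 \frac{c}{(\ln(1/\varepsilon))^2}\ \le\ \Psi(\varepsilon)\ \le\
 \frac{C\,(\ln\ln(1/\varepsilon))^2}{\sqrt{\ln(1/\varepsilon)}} .
\]
The lower bound holds in every sufficiently large dimension, with $X$ uniform
on $[0,1]^d$ and a binary label independent of $X$.
\end{theorem}

The maximum over subsets is inside the expectation. The upper bound therefore
covers randomized methods, every order of presentation, and even subsets
chosen with knowledge of the distribution.

\section{Proof of the risk bound}\label{sec:proof}

\subsection{Consistency limits the risk}\label{sec:upper}
Suppose that $\mu$ has density $f$. We show that every integer $V$ exceeding
an absolute constant satisfies
\begin{equation}\label{eq:tradeoff}
 \limsup_{n\to\infty}\E W_n\le (V+1)R^*+C\,\frac{(\ln\ln V)^2}{\sqrt{\ln V}} .
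\end{equation}
The upper bound follows with $V=\lceil\varepsilon^{-1/2}\rceil$. Roughly, the
first term accounts for inputs that have a prototype among their $V$ nearest
training examples. Most of the proof concerns the remaining inputs.

\paragraph{Cleared balls.}
We begin with a deterministic statement. A \emph{window} consists of a cube $Q$,
a Borel set $G\subseteq Q$, a radius $\rho>0$, a positive multiple $m$ of
Lebesgue measure, and a threshold $L$. We require that $Q$ contain the closed
ball of radius $\rho$ about each point of $G$. Write $q=m(Q)$, and call
$\sigma(r)=\ln m(B(0,r))$ the \emph{scale} of the radius $r$.

Fix a Borel set $Z$, which will later be free of prototypes, and put
\[
 \Omega=Q\setminus Z,\qquad u(x,r)=m(B(x,r)\cap\Omega).
\]
A ball $B(x,r)$ is \emph{cleared} if
\[
 x\in G,\qquad r\le\rho,\qquad \sigma(r)\ge L,\qquad u(x,r)\le\sigma(r)^2+1 .
\]
A pair $(x,t)$ is \emph{linked} if $t\in G\setminus Z$ and $|x-t|\le r$ for some
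cleared ball $B(x,r)$. We will show that linked pairs are rare once a small set
of points $t$ is removed. The tool is the quadratic case of the comparison
lemma of \citet{nazarov2003}.

\begin{lemma}[Dimension-free Remez inequality]\label{lem:remez}
There is an absolute constant $A\ge1$ with the following property. If $\nu$ is
the uniform probability measure on a convex body in $\R^d$ and $p$ is a
quadratic polynomial, then for all $b>0$ and $\lambda\ge1$,
\[
 \nu\{|p|>(A\lambda)^2b\}\le\nu\{|p|\ge b\}^{\lambda}.
\]
\end{lemma}

\begin{lemma}[Linked pairs]\label{lem:linked}
Suppose $L$ exceeds an absolute constant. There are Borel sets $H\subseteq G$
and $\Lambda\subseteq G\times G$ with
\[
 m(H)\le Cq\,\frac{\ln L}{\sqrt L},\qquad (m\otimes m)(\Lambda)\le\frac{Cq}{L},
\]
such that every linked pair $(x,t)$ with $t\notin H$ has $x\ne t$ and
$(x,t)\in\Lambda$.
\end{lemma}
\begin{proof}
Let $r_\ell$ be the radius of scale $\ell$. Fix $\ell\in\{L,2L,4L,\ldots\}$
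with $r_\ell\le\rho$, and put $k=5\ell^2$. A pair linked by a ball of scale in
$[\ell,2\ell)$ belongs to
\[
 P_\ell=\{(x,t)\in G\times(G\setminus Z):\ u(x,r_\ell)\le k,\ u(x,|x-t|)\le k\}.
\]
For each $x$, the function $u(x,\cdot)$ is continuous. Hence
$t\mapsto u(x,|x-t|)$ maps $m|_\Omega$ to Lebesgue measure on $[0,m(\Omega)]$,
and every Borel function $\chi\ge0$ satisfies
\begin{equation}\label{eq:radial}
 \int_Q\int_\Omega\chi\bigl(u(x,|x-t|)\bigr)\,dm(t)\,dm(x)
 \le q\int_0^\infty\chi(w)\,dw .
\end{equation}
We divide $P_\ell$ according to $|x-t|$.

\emph{Equal points.} Let $I_\ell=\{t:(t,t)\in P_\ell\}$ and $\alpha=m(I_\ell)$.
A ball of radius $r_\ell$ centered in $I_\ell$ contains mass at most $k$ of
$I_\ell$. Suppose first that $d\le\ell$. A ball of radius $r_\ell/2$ that meets
$I_\ell$ has its center in $Q$, and also contains mass at most $k$ of $I_\ell$.
Integrating over centers gives $2^{-d}e^\ell\alpha\le kq$, so
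$\alpha\le kq(2/e)^\ell$.

If $d>\ell$, take a regular simplex with unit sides and one vertex at the
origin. Rotate it uniformly, and multiply it by the length of an independent
uniform point of $B(0,r_\ell)$. Call the resulting vertices $w_0,\ldots,w_d$.
The difference of any two is uniform in $B(0,r_\ell)$. The count
$N(z)=|\{j:z+w_j\in I_\ell\}|$ vanishes outside $Q$, so Cauchy--Schwarz gives
\[
 \frac{(d+1)^2\alpha^2}{q}\le\E\int N^2\,dm
 \le(d+1)\alpha+(d+1)d\,\alpha ke^{-\ell}.
\]
In both cases $\alpha\le2q/\ell$.

\emph{Close pairs.} Suppose $(x,t)\in P_\ell$ and $0<|x-t|\le r_{\ell/2}$.
Put $a=e^{\ell/(4d)}$ and $x'=t+a(x-t)$. Since $2a-1\le a^2$,
\[
 B(x',|x'-t|)\subseteq B(x,(2a-1)|x-t|)\subseteq B(x,r_\ell).
\]
Thus $x'\in Q$ and $u(x',|x'-t|)\le k$. By \eqref{eq:radial}, such pairs
$(x',t)$ have measure at most $kq$. The map $(x,t)\mapsto(x',t)$ multiplies
measure by $e^{\ell/4}$. The close pairs therefore have measure at most
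$kqe^{-\ell/4}\le q/\ell$.

\emph{Far pairs.} Let $\Pi$ be a Poisson process on $\Omega$ with intensity
$m/(8k)$, and consider the convex cell
\[
 K_t=\{x\in Q:|x-t|\le|x-z|\text{ for all }z\in\Pi\}.
\]
We have $\PP(x\in K_t)=\exp(-u(x,|x-t|)/(8k))$, so \eqref{eq:radial} gives
$\int_\Omega\E m(K_t)\,dm(t)\le8kq$. Set
\[
 D=\frac{\sqrt\ell}{1536A\ln\ell},\qquad
 H_\ell=\{t\in G\setminus Z:\E m(K_t)>8kD\}.
\]
Then $m(H_\ell)\le q/D$. Fix $t\in G\setminus(Z\cup H_\ell)$, and let
\[
 F=\{x:(x,t)\in P_\ell,\ |x-t|>r_{\ell/2}\},\qquad
 \Sigma=B(t,r_{\ln k})\setminus B(t,r_{\ln(k/2)}).
\]
The shell $\Sigma$ lies in $Q$ and has mass $k/2$. Every $x\in F\cup\Sigma$
has $u(x,|x-t|)\le k$, and so misses $K_t$ with probability at most $1/8$.
By Markov's inequality, each of the three conditions
\[
 m(K_t\cap\Sigma)\ge k/4,\qquad m(K_t\cap F)\ge m(F)/2,\qquad m(K_t)\le32kD
\]
fails with probability at most $1/4$. Fix a cell satisfying all three, and let
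$\nu$ be uniform on it.

Consider $p(x)=|x-t|^2/r_{\ln k}^2-1$. On $\Sigma$ we have
$|p|\le1-2^{-2/d}<2/d$, so $\nu\{|p|\ge2/d\}\le1-1/(128D)$. On $F$,
\[
 p\ge(e^{\ell/2}/k)^{2/d}-1\ge\frac2d\Bigl(\frac\ell2-\ln k\Bigr)\ge\frac{\ell}{2d}.
\]
Lemma~\ref{lem:remez}, with $b=2/d$ and $\lambda=\sqrt\ell/(3A)$, yields
\[
 m(F)\le64kD\exp\Bigl(-\frac{\sqrt\ell}{384AD}\Bigr)=64kD\ell^{-4}\le1/\ell .
\]
The far pairs with $t\notin H_\ell$ thus have measure at most $q/\ell$.

Finally, let $H=\bigcup_\ell(I_\ell\cup H_\ell)$, and let $\Lambda$ consist of
the pairs in $\bigcup_\ell P_\ell$ with $t\notin H$. Summing over
$\ell=2^jL$ proves both bounds.
\end{proof}

\paragraph{Windows for the density.}
Put $L=\ln V$ and $\tau=(\ln L)/\sqrt L$. Choose disjoint cubes
$Q_1,\ldots,Q_J$ and constants $c_i>0$ such that
$\bar f=\sum_i(c_i/2)\one_{Q_i}$ is within $\tau/4$ of $f$ in $L^1$. Then
$\sum_{i\ge1}c_i\vol(Q_i)\le3$ and $\mu\{f>2\bar f\}\le\tau/2$. Let $G_i$ be the
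set of points of $Q_i$ that have $f\le c_i$ and are farther than $\rho$ from
its boundary. For sufficiently small $\rho>0$, the union $G=\bigcup_{i\ge1}G_i$
has $\mu(G^c)\le\tau$. Set $\rho_i=\rho$ and $L_i=L$ for $i\ge1$.

One more window handles distances that cross between cubes. Let $G_0=G$,
$c_0=\max_{i\ge1}c_i$, and $\rho_0>\operatorname{diam}G$. Let $Q_0$ be a cube
containing the closed $\rho_0$-neighborhood of $G$. Take $L_0\ge L$ to be the
logarithm of an integer, so large that $c_0\vol(Q_0)(\ln L_0)/\sqrt{L_0}\le\tau$.
None of these choices depends on $n$.

Give window $i$ the measure $m_i=nc_i\vol$, with total mass $q_i$ and scale
function $\sigma_i$. Then
\begin{equation}\label{eq:budget}
 n\mu\le m_i\ \text{ on }G_i,\qquad
 \sum_{i\ge0}\frac{q_i}{L_i}\le\sum_{i\ge0}q_i\frac{\ln L_i}{\sqrt{L_i}}\le4n\tau .
\end{equation}
Also, a point of $G$ within distance $\rho_i$ of a point of $G_i$ belongs to $G_i$.

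\paragraph{Transcripts.}
Draw an independent test set $S'$, with examples indexed by $n+1,\ldots,2n$.
A \emph{transcript} is a set $\xi$ of integer triples $(a,j,v)$, with
$1\le a\le2n$, $j\in\{0,1\}$, and $\ln v\ge L_j$, such that
\[
 \sum_{(a,j,v)\in\xi}\frac{(\ln v)^2}{L_j}\le4n\tau .
\]
A triple refers to window $0$ if $j=0$. If $j=1$, it refers to the window
$i\ge1$ with $X_a\in Q_i$, and is ignored if there is none. In its window $i$,
it names the open ball with \emph{center} $X_a$ and $m_i$-mass $v$. Let $Z_i$
be the union of the balls named in window $i$.

A transcript has at most $4n\tau/L\le n\tau$ triples. Give it the weight
$\prod_{(a,j,v)\in\xi}v^{-2}$. Each weight is at least $e^{-8n\tau}$, while the
weights sum to at most
$\prod_{v\ge V}(1+v^{-2})^{4n}\le e^{8n/V}\le e^{n\tau}$. There are consequently
at most $e^{9n\tau}$ transcripts.

\paragraph{Exceptional examples.}
Given $\xi$, apply Lemma~\ref{lem:linked} to $Z_i$ in each window. Let $H_\xi$
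be the union of $G^c$ and the resulting sets $H$, and let $\Lambda_\xi$ be the
union of the sets $\Lambda$. These sets are defined by explicit integrals and
depend measurably on the centers. By \eqref{eq:budget},
\[
 n\mu(H_\xi)\le Cn\tau,\qquad n^2(\mu\otimes\mu)(\Lambda_\xi)\le Cn\tau .
\]
Form a graph on the examples of $S\cup S'$ that are not centers. Join two of
them if they form a pair in $\Lambda_\xi$, in either order. Let $M_\xi$ consist
of the centers, the examples in $H_\xi$, and the endpoints of a maximum
matching. We claim that
\begin{equation}\label{eq:exceptional}
 \E\max_\xi|M_\xi|\le Cn\tau .
\end{equation}

Fix $\xi$ and condition on its centers. The other examples remain independent.
If $A_\xi$ of them lie in $H_\xi$, then the conditional mean of $2^{A_\xi}$ is
at most $\exp(2n\mu(H_\xi))\le e^{Cn\tau}$. If a maximum matching has $B_\xi$
edges, then the graph has at least $2^{B_\xi}$ matchings. Disjoint edges occur
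independently, so the conditional mean of $2^{B_\xi}$ is at most
\[
 \sum_{j\ge0}\frac{\bigl(4n^2(\mu\otimes\mu)(\Lambda_\xi)\bigr)^j}{j!}\le e^{Cn\tau}.
\]
Summing these bounds over transcripts and applying Jensen's inequality proves
\eqref{eq:exceptional}.

\paragraph{The transcript of a consistent subset.}
Let $T\subseteq S$ attain $W_n$, with ties broken by a fixed order on index
sets, and write $\delta(x)=\dist(x,T)$. Say that $x$ is \emph{eligible} in
window $i$ if $x\in G_i$, $\delta(x)\le\rho_i$, and $\sigma_i(\delta(x))\ge L_i$.
Call $x\in G$ \emph{distant} if it is eligible in some window or
$\delta(x)>\rho_0$.

In each window, scan the eligible test inputs $x$ in order of index. Consider
the ball about $x$ of mass $v=\lfloor m_i(B(x,\delta(x)))\rfloor$. Record it
if it has mass at least $(\ln v)^2$ outside the balls already recorded in that
window. These balls lie in $Q_i$, so their values $(\ln v)^2$ sum to at most
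$q_i$. By \eqref{eq:budget}, the records form a transcript $\xi$. By construction,
$T\cap Z_i=\varnothing$, and $B(x,\delta(x))$ is cleared in window $i$ for
every test input $x$ eligible there. Put $M=M_\xi$.

\begin{lemma}[Remote prototypes]\label{lem:remote}
Suppose $x\in(S\cup S')\setminus M$ and $B(x,r)$ is cleared in some window.
Then every $t\in T$ with $|x-t|\le r$ belongs to $M$.
\end{lemma}
\begin{proof}
Let $i$ be the window, and suppose $t\notin M$. Then $t\in G$, hence $t\in G_i$.
Also $t\notin Z_i$, so $(x,t)$ is linked. Since $t\notin H_\xi$,
Lemma~\ref{lem:linked} gives $x\ne t$ and $(x,t)\in\Lambda_\xi$. This edge has
two unmatched endpoints, contrary to maximality of the matching.
\end{proof}

\paragraph{Comparing the two samples.}
Let $T'$ consist of $T\cap M$ and one member of $T\cap G$, if there is one.
Then either $T'$ meets $G$ or $T'=T$. Define $\Err(\xi,T')$ to be the set of
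$(x,y)\in G\times\mathcal Y$ such that $g_{T'}(x)\ne y$ and
\[
 \dist(x,T')>\rho_0\quad\text{or}\quad
 B(x,\dist(x,T'))\text{ is cleared in some window}.
\]
Let $N$ and $N'$ count the examples of $S$ and $S'$ in this set.

Suppose a training example $s$ is counted by $N$. Since $T$ is consistent, its
nearest prototype $t\in T$ is not in $T'$. Thus $t\notin M$ and $T'$ meets $G$.
It follows that $\dist(s,T')\le\rho_0$, so $B(s,\dist(s,T'))$ is cleared.
Lemma~\ref{lem:remote} forces $s\in M$. Therefore $N\le|M|$.

Next take a distant test example $x\notin M$ that is misclassified by $g_T$.
Its nearest prototype $t$ belongs to $M$. Indeed, $t\notin G$ if
$\delta(x)>\rho_0$, and otherwise Lemma~\ref{lem:remote} applies. So $t$ is also
its nearest point in $T'$, and the example is counted by $N'$. As $T$ is
independent of $S'$,
\begin{equation}\label{eq:test}
 n\,\PP(X\text{ is distant},\ g_T(X)\ne Y)\le\E N'+\E|M| .
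\end{equation}

Condition on the $n$ unordered pairs formed by examples $a$ and $n+a$. Their
orientations are independent and uniform. For any fixed set in place of
$\Err(\xi,T')$, each pair contributes to $(3/2)^{N'-2N}$ an independent factor
with mean $1$, $2/3$, or $(3/2+4/9)/2$. The product thus has mean at most $1$.
The family of sets $\Err(\xi,I)$, over all transcripts $\xi$ and nonempty
$I\subseteq S\cup S'$, with weights $\tau^{|I|}$, does not depend on the
orientations. Hence
\[
 \E\sum_{\xi,I}\tau^{|I|}(3/2)^{N'(\xi,I)-2N(\xi,I)}
 \le e^{9n\tau}(1+\tau)^{2n}\le e^{11n\tau}.
\]
Keep only the term of our transcript and $I=T'$. Jensen's inequality gives
\[
 \ln(3/2)\,\E(N'-2N)\le11n\tau+\ln(1/\tau)\,(\E|M|+1).
\]
With $N\le|M|$, \eqref{eq:exceptional}, and \eqref{eq:test}, this proves
\begin{equation}\label{eq:distant}
 \limsup_{n\to\infty}\PP(X\text{ is distant},\ g_T(X)\ne Y)\le C\tau\ln L .
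\end{equation}

\paragraph{Inputs with a close prototype.}
Suppose that $x\in G_i$, with $i\ge1$, is not distant. Window $0$ gives
$\sigma_0(\delta(x))<L_0$, which implies $\delta(x)\le\rho$ for large $n$.
Window $i$ then gives $\sigma_i(\delta(x))<L$. So if $g_T(x)\ne g^*(x)$, the ball
about $x$ of volume $V/(nc_i)$ contains a training label other than $g^*(x)$.
By Lebesgue differentiation, for almost every $x\in G_i$ the expected number
of such labels tends to
\[
 \frac{Vf(x)}{c_i}\,\PP(Y\ne g^*(x)\mid X=x)\le V\,\PP(Y\ne g^*(x)\mid X=x).
\]
Apply the reverse Fatou lemma to the probability that there is such a label.
Asymptotically, the inputs in $G$ that are not distant contribute at most
$R^*+VR^*$ to the expected risk. Adding \eqref{eq:distant} and
$\mu(G^c)\le\tau$ proves \eqref{eq:tradeoff}.

\subsection{A consistent subset with large risk}\label{sec:lower}
Let $X$ be uniform on $[0,1]^d$, and let $Y$ be an independent Bernoulli
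variable with mean $\varepsilon$, so that $R^*=\varepsilon$. In this subsection,
put $L=\ln(1/\varepsilon)\ge4$ and $\beta=2\sqrt L$. Rescale the cube to have
volume $n$, and define the \emph{height} of $x$ by
\[
 h(z(x)),\qquad\text{where}\quad z(x)=\sqrt{2\pi e}\,x_1,\quad
 h(a)=\dist(a,8\beta\mathbb Z).
\]
Each example labeled $1$ nominates itself. Each example labeled $0$ nominates
the highest training example in its enemy ball. Let $T$ be the resulting
consistent subset. We show that $g_T$ predicts $1$ with probability
$\Omega(1/L)$ at heights below $1/\beta$.

\paragraph{The Poisson model.}
First replace the two classes by independent Poisson processes on $\R^d$, with
intensities $1-\varepsilon$ and $\varepsilon$. Let $x$ be an independent point
with $\zeta=z(x)$ uniform on $[-1/\beta,1/\beta]$. Let $D$ be the ball about $x$
of volume $V=\theta/\varepsilon$, where $\theta$ will depend only on
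$\varepsilon$. Let $N$ count the examples labeled $1$ in $D$, and let $J$ count
the examples labeled $0$ whose nominee lies in $D$. If $N\ge1$ and $J=0$, then
$g_T(x)=1$. Moreover,
\begin{equation}\label{eq:firstmoment}
 \PP(N\ge1,\ J=0)\ge1-e^{-\theta}-\E[NJ].
\end{equation}

The product $NJ$ counts triples $(y,s,t)$ in which $y\in D$ has label $1$ and
$s$ has label $0$ and nominates $t\in D$. We use the Mecke formula
\citep[Theorem~4.4]{last2017}: the expected sum over distinct Poisson points
is the integral, against their intensities, of the expected summand with those
points inserted. For each fixed $s$, the volume $v$ of its enemy ball before
inserting $y$ is exponential with mean $1/\varepsilon$. Inserting $y$ changes
this ball only if $y$ lies in it. If the ball is unchanged and a fraction $p$ of
it is higher than $t$, then $t$ is nominated with probability at most
$e^{-(1-\varepsilon)vp}\le e^{-vp/2}$.

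Take $U_1,U_2,U_3$ uniform on the centered ball of volume $1$, independent of
each other and of $(v,x)$, and put
\[
 t=x+V^{1/d}U_1,\qquad y=x+V^{1/d}U_2,\qquad s_0=t,\qquad s_1=t+v^{1/d}U_3 .
\]
Let $B_j$ be the ball of volume $v$ about $s_j$, and let $p_j$ be the fraction
of $B_j$ that is higher than $t$. Separating the cases $s=t$ and $s\ne t$ gives
\begin{equation}\label{eq:mecke}
 \E[NJ]\le\varepsilon V^2\sum_{j=0}^1
 \E\bigl[v^j\bigl(e^{-vp_j/2}+\one\{y\in B_j\}\bigr)\bigr].
\end{equation}

\paragraph{The limit of large dimension.}
Let $d\to\infty$. The vectors $U_i$ become orthogonal, and their lengths become
asymptotic to the radius of their ball. The ratio of $|y-s_j|$ to the radius
of $B_j$ therefore tends in probability to $\sqrt{2+j}$. So the indicator terms
in \eqref{eq:mecke} vanish, by domination with $1+v$.

The density of $z(U_i)$ tends to the standard normal density $\varphi$. Hence,
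jointly with $v$, the pair $(z(t),z(s_1))$ converges in law to
$(a_0,a_1)=(\zeta+\gamma_0,\ \zeta+\gamma_0+\gamma_1)$, and $p_j$ converges to
\[
 \bar p_j=\PP\bigl(h(a_j+\gamma)>h(a_0)\mid a_0,a_1\bigr).
\]
Here $\gamma_0,\gamma_1,\gamma$ are standard normal, independent of each other
and of $(v,\zeta)$. Integrating over $v$ yields
\begin{equation}\label{eq:gaussian}
 \limsup_{d\to\infty}\E[NJ]\le
 \theta^2\,\E\Bigl[\frac1{\varepsilon+\bar p_0/2}+\frac1{(\varepsilon+\bar p_1/2)^2}\Bigr].
\end{equation}

Write $\bar\Phi$ for the normal upper tail. Since
$\PP(|\gamma|>\beta)\le\varepsilon^2$, the event
$\max(|\gamma_0|,|\gamma_1|)>\beta$ contributes at most $4$ to the last
expectation. Outside that event, the identity $h(a)=|a|$ on $[-4\beta,4\beta]$
gives $\bar p_j\ge\bar\Phi(|a_0|-|a_j|)-\varepsilon^2$, and so
\[
 \varepsilon+\bar p_j/2\ge\tfrac12\bigl(\varepsilon+\bar\Phi(|a_0|-|a_j|)\bigr).
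\]
The first fraction in \eqref{eq:gaussian} is then at most $4$. On the same
event, the joint density of $(a_0,a_1)$ given $\zeta$ is at most
$e^2\varphi(a_0)\varphi(|a_0|-|a_1|)$. Sum over the four choices of signs, and
substitute $w=|a_0|-|a_1|$, noting that $|a_0|\ge w$. The second fraction
contributes at most
\[
 16e^2\int_{\R}\frac{\bar\Phi(w)\varphi(w)}{(\varepsilon+\bar\Phi(w))^2}\,dw
 =16e^2\int_0^1\frac{p\,dp}{(\varepsilon+p)^2}\le16e^2(L+1).
\]
Thus \eqref{eq:gaussian} is at most $KL\theta^2$ for an absolute $K\ge1$.
Take $\theta=1/(4KL)$. For all sufficiently large $d$, the probability in
\eqref{eq:firstmoment} is at least $\theta/2$.

\paragraph{Returning to a finite sample.}
Fix such a dimension $d\ge2$ and let $n\to\infty$. In either model, with
probability $1-o(1)$, every enemy ball meeting $D$ has radius less than $\ln n$.
For the sample, this follows by a union bound over the $n$ examples. For the
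Poisson model, the expected number of enemy balls meeting $D$ is finite.

If $J$ counts only balls of radius less than $\ln n$, then $(N,J)$ depends only
on the examples in $B(x,3\ln n)$. When this ball lies in the rescaled cube, the
two laws of those examples differ by $o(1)$ in total variation, by Poisson
approximation of their number. The points of height at most $1/\beta$ occupy
a fraction $1/(16L)+o(1)$ of the cube. Therefore
\[
 \liminf_{n\to\infty}\E R(g_T)\ge(1-\varepsilon)\cdot\frac\theta2\cdot\frac1{16L}
 \ge\frac{1}{256KL^2},
\]
which is the lower bound of Theorem~\ref{thm:main}.\qed

\section{Discussion}\label{sec:discussion}
\subsection{Technical interpretation}
Inequality \eqref{eq:distant} makes no reference to the noise level. For a
consistent subset, errors made by remote prototypes are rare under every
density. Noise enters only through nearby prototypes. Without noise, those
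cause no errors in the limit either.

\begin{proposition}[Noiseless labels]\label{prop:noiseless}
If $X$ has a density and $Y$ is a measurable function of $X$, then
$\E W_n\to0$. Every method returning a consistent subset is then Bayes consistent.
\end{proposition}
\begin{proof}
Put $R^*=0$ in \eqref{eq:tradeoff} and let $V\to\infty$.
\end{proof}

The full nearest neighbor rule has this property for every input distribution
on $\R^d$. Condensing can destroy it. In the \emph{modified selective subset}
of \citet{barandela2005}, each example nominates the example in its enemy ball
that has the smallest enemy distance.

\begin{proposition}[Failure without a density]\label{prop:singular}
There is a distribution on $\R^3\times\{0,1\}$, with $\mu$ nonatomic and
$R^*=0$, for which the modified selective subset $T_n$ satisfies
$\limsup_n\E R(g_{T_n})\ge1/200$.
\end{proposition}
\begin{proof}
We build a finite configuration and repeat it at infinitely many scales.
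Fix $\kappa\ge3$. The configuration has four kinds of sites. One is the origin.
The \emph{leaves} are the points $(\cos\phi,\sin\phi,0)$ with
$\phi=(i-\frac12)2^{-\kappa}$ and $1\le i\le2^\kappa$. A dyadic interval
$I\subseteq[0,1]$ of length $2^{j-\kappa}$ has \emph{level} $j$, for
$0\le j\le\kappa$. If its midpoint is $\alpha$ and its half-length is $w$, put
\[
 u_I=\Bigl(\frac{\cos\alpha}{\cos w},\frac{\sin\alpha}{\cos w},z_I\Bigr),
 \qquad\text{with }z_I>0\text{ chosen so that }|u_I|=10+\frac1{j+2}.
\]
Its \emph{interval site} is $2u_I/|u_I|^2$. This site is an \emph{ancestor} of
the leaves with $\phi\in I$. The \emph{hub} is $2u/|u|^2$ for $u=(0,0,11)$.

A point $x$ is closer to $2u/|u|^2$ than to the origin exactly when
$\langle x,u\rangle>1$. This gives the following strict comparisons.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item A leaf is closer to each of its ancestors than to the origin. It is
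farther from the hub, and from every other interval site, than from the origin.
\item Every interval site is closer to the hub than to the origin.
\item Distance to the origin increases from the hub, through levels
$0,\ldots,\kappa$, to the leaves.
\end{enumerate}
Give weight $1$ to each leaf, weight $8(j+1)$ to each site of level $j$, and
weight $8(\kappa+1)$ to each of the origin and the hub. The total weight is a
multiple of $8$ between $2^\kappa$ and $49\cdot2^\kappa$. Replace each site by
as many distinct points as its weight, close enough to preserve (a)--(c).

Let $D_1,D_2,\ldots$ be independent, with $D_k$ uniform on the $N_k$ points of
the configuration with parameter $\kappa_k$. Let $\pi_k$ be the probability
that $D_k$ is at the origin site, so $\pi_k\le8(\kappa_k+1)2^{-\kappa_k}$.
Put $n_k=N_1\cdots N_k/8$, and let $\kappa_k$ grow so fast that
\[
 \sum_k\pi_k\le\tfrac12,\qquad n_k\sum_{j>k}\pi_j\to0,\qquad
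 N_1\cdots N_{k-1}e^{-\kappa_k}\to0 .
\]
Set $X=\sum_k\delta_kD_k$. A \emph{$k$-cluster} is the set of values of $X$
with $D_1,\ldots,D_k$ fixed. Let $\delta_k>0$ decrease so fast that later terms
preserve (a)--(c) at stage $k$, and each $k$-cluster has diameter smaller than
its distance to any other. Put $Y=1$ exactly when some $D_k$ is at the origin
site. Then $\mu$ is nonatomic and $X$ determines $Y$.

Take $n=n_k$. Call a $(k-1)$-cluster \emph{clean} if none of its fixed digits
is at the origin site. Within a $(k-1)$-cluster, the expected number of examples
at a site is one eighth of its weight. With probability $1-o(1)$, no example has
an origin digit after stage $k$, and every clean cluster has examples at its
origin, its hub, and its site of level $\kappa_k$.

On this event, examples labeled $0$ occur only in clean clusters. Within a
clean cluster, label $1$ occurs exactly at the origin site, and all nominations
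stay in the cluster. In particular, there is a prototype at the origin site.
By (b) and (c), examples at the hub or at interval sites nominate hub examples.
By (a) and (c), a leaf example nominates an example at its lowest occupied
ancestor.

A test input is at a leaf of stage $k$ and has label $0$ with probability at
least $1/98$. On the event above, it is misclassified unless an example at one
of its ancestors is nominated. Its ancestor of level $j$ has $2^j$ leaves.
An example at one of these can nominate there only if its own $j$ lower
ancestors are empty, which has probability at most $e^{-j(j+1)/4}$. So the
probability of any such nomination is at most
\[
 \frac18\sum_{j\ge0}2^je^{-j(j+1)/4}<\frac12 .
\]
The expected risk at $n_k$ is therefore at least $1/196-o(1)$.
\end{proof}

\subsection{Connections to learning theory}
\paragraph{Sample compression.}
Compression bounds \citep{littlestone1986} control a consistent classifier
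through the length of its description. Correspondingly, the theory of
condensing has concentrated on the number of prototypes
\citep{christiansen2013,gottlieb2018,flores2019}. Our subset $T$ may be the
whole sample. The pair $(\xi,T')$ describes only most of its predictions at
distant inputs, and we apply the double-sample argument of \citet{vapnik1971}
to that partial description.

\paragraph{Containers and random cells.}
The transcript records a ball only when it excludes enough new mass. This is
the fingerprint idea of \citet{kleitman1982}, with the uncovered region serving
as a container for the prototypes. Studying balls of residual mass $k$ through
a process of intensity about $1/k$ follows the sampling method of
\citet{clarkson1989}. Here it replaces a nonconvex region by a convex cell, to
which the inequality of \citet{nazarov2003} applies. Convexity of cells is
specific to inner-product distances, and our proof does not cover other norms.

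\paragraph{Overfitting by interpolation.}
\citet{mallinar2022} call an interpolating method tempered when noise leaves it
with a limited, but positive, asymptotic excess risk. The full nearest neighbor
rule is a standard example, with risk at most $2R^*$. Theorem~\ref{thm:main}
shows that small noise gives small risk for every interpolating subset as well.
The loss can nevertheless exceed every fixed positive power of the noise level.

\subsection{Implications for prototype selection}
For noiseless data with a density, reproducing the training labels is enough
for Bayes consistency. A new condensing heuristic needs no separate proof of
that property. With noisy labels, or with singular input distributions, the
choice among consistent subsets matters. The stronger requirement of
selectivity does not remove the difficulty, since both counterexamples satisfy
it. A dimension-free guarantee that is polynomial in the Bayes risk must use
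further information about how the prototypes are chosen.

\end{document}
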